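\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\newcommand{\F}{\mathbb{F}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\opts}{\operatorname{opt_{std}}}
\newcommand{\optb}{\operatorname{opt_{bandit}}}

\title{A note on the limits of the greedy adversary for bandit learning of linear functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Long's lower bound on the price of bandit feedback, as corrected by Geneson, uses a greedy adversary for linear functions modulo a prime $p$. Its analysis rests on a lemma which provides an input that gives each label to at most $|S|/p+2\sqrt{|S|}$ members of a set $S$ of linear functions. We determine how far the lemma and the analysis can be improved for arbitrary sets $S$, in arbitrary dimension, when only the size of $S$ is known.

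For every prime $p$, the best constant in place of $2$ is $1-1/p$. The best error term for sets of size at most $N$ is $\Theta(\sqrt N)$ when $N\ge p^2$, and $\Theta(1+N^{2/3}p^{-1/3})$ when $N\le p^2$. The last upper bound uses a recent incidence theorem of Lewko.

The adversary itself can be far from optimal. We construct a set $F$ of linear functions with $\opts(F)=2$ and $\optb(F)=(1+o(1))p\ln p$ on which it forces at most $p$ mistakes, however it breaks ties. For fixed $\alpha>2$, we construct a set of $p^{\alpha+o(1)}$ linear functions in high dimension on which, with lexicographic tie-breaking, it forces only $(\alpha-2+o(1))p\ln p$ mistakes. This matches the guarantee from the lemma, while the optimum is $(\alpha-1+o(1))p\ln p$.
\end{abstract}

\noindent {\bf Keywords}: online learning, bandit feedback, mistake-bound model, linear hashing, Furstenberg sets

\section{Introduction}

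In the mistake-bound model \cite{ls}, a learner predicts the values of an unknown function from a known set $F$ of functions with $k$ possible labels, on inputs chosen one at a time by an adversary. There are two natural kinds of feedback \cite{almw}. The \emph{standard model} reveals the correct label after every prediction, and the \emph{bandit model} reveals only whether the prediction was right. We write $\opts(F)$ and $\optb(F)$ for the best worst-case numbers of mistakes that a deterministic learner can achieve in the two models.

Long \cite{long} showed that $\optb(F)\le(1+o(1))(k\ln k)\opts(F)$, and gave a lower bound that matches as $k$ and $\opts(F)$ grow. Geneson \cite{geneson} repaired the proof of the lower bound, which uses linear functions. Let $p$ be a prime, and identify $\F_p$ with $\{0,\dots,p-1\}$. For nonempty $S\subseteq\F_p^n$, let $F_S$ be the set of functions $u\mapsto a\cdot u$ on $\F_p^n$ with $a\in S$. When $S=\F_p^n$, this set is denoted $F_L(p,n)$. Define
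\[
S(u,z)=|\{a\in S: a\cdot u=z\}|,\qquad L(S)=\min_{u}\max_{z}S(u,z),\qquad \ex(S)=L(S)-\frac{|S|}{p}.
\]
We call $\max_z S(u,z)$ the \emph{load} of the input $u$, and $\ex(S)$ the \emph{excess} of $S$. The repaired proof depends on the following bound.

\begin{lem}\label{old}\cite[Lemma 2.3]{geneson}
Every nonempty $S\subseteq\{1,\dots,p-1\}^n$ has $\ex(S)\le 2\sqrt{|S|}$.
\end{lem}

The adversary in \cite{long,geneson} keeps the set $R\subseteq S$ of vectors that agree with its answers so far. As long as $|R|\ge2$, it presents an input whose load on $R$ is $L(R)$ and rejects the learner's guess. This is consistent because $L(R)<|R|$. We call any such adversary \emph{greedy}, whatever its rule for breaking ties.

Lemma \ref{old} shows that $R$ loses only about a $1/p$ fraction in each round, until about $p^2$ vectors remain. For fixed $n\ge 3$, this gives $(n-2-o(1))p\ln p$ mistakes on $F_L(p,n)$. Feng et al.\ \cite{feng} extended the lemma to several simultaneous inputs with the same error term. Geneson and Tang \cite{gt} obtained $\Omega(k\ln k)$ mistakes for $n=2$ by changing the adversary. These papers leave open whether a better lemma, or a better analysis of the greedy adversary, could get past $p^2$. One might hope so, since independent random labels would give an error term of order only $\sqrt{(|S|/p)\ln p}$ for large $S$.

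We show that neither is possible in terms of $|S|$ alone. In Section \ref{sec:lemma}, we prove for every prime $p$ that $1-1/p$ is the smallest constant $c$ such that $\ex(S)\le c\sqrt{|S|}$ for all $n$ and all $S\subseteq\F_p^n$. We also find the largest excess among sets of size at most $N$ up to an absolute constant factor, for all $p$ and $N$. It has order $\sqrt N$ throughout the range $N\ge p^2$. In Section \ref{sec:adversary}, we find how many mistakes a greedy adversary is guaranteed to force on sets of size $p^{\alpha+o(1)}$. The answer is $p^{(\alpha+1)/3+o(1)}$ for $1/2\le\alpha\le2$, and $(\alpha-2+o(1))p\ln p$ for $\alpha>2$. Our examples work against every tie-breaking rule in the first range, and against the lexicographic rule in the second. They are proper subsets of $F_L(p,n)$.

In geometric language, $L(S)\ge m$ says that $S$ is a Furstenberg set with $m$ points on a hyperplane in every direction. Dhar, Dvir and Lund \cite[Theorem 3]{ddl} proved a second-moment bound for such sets of the same shape as Lemma \ref{old}. Linear maps with several outputs are studied in \cite{dd,lund}. Deviations of square-root order are familiar at special sizes from bent functions and quadrics \cite{rothaus,ck}, and our first example starts from a quadric. For $N\le p^2$, we use the planar construction of Wolff and Zhang \cite{wolff,zhang} and the incidence theorem of Lewko \cite{lewko}. The new points in Section \ref{sec:lemma} are the examples that attain the exact constant and the examples for all $N\ge p^2$. In both, every input must have an overloaded label.

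\section{New bounds for the lemma}\label{sec:lemma}

We start with the standard second-moment count, a version of which appears in \cite{gt}.

\begin{lem}\label{variance}
For every nonempty $S\subseteq\F_p^n$, some input $u$ satisfies
\[
\sum_z\Big(S(u,z)-\frac{|S|}{p}\Big)^2\le\Big(1-\frac1p\Big)|S|.
\]
Consequently, $\ex(S)\le(1-1/p)\sqrt{|S|}$.
\end{lem}

\begin{proof}
Let $N=|S|$ and choose $u$ uniformly. Two distinct vectors get the same label with probability $1/p$, so the left side has expectation $N+N(N-1)/p-N^2/p=(1-1/p)N$. Fix $u$ for which it is at most this, and let $d\ge0$ be the largest of the numbers $S(u,z)-N/p$. The other $p-1$ numbers sum to $-d$. Hence $d^2+d^2/(p-1)\le(1-1/p)N$, which gives $d\le(1-1/p)\sqrt N$.
\end{proof}

To approach equality, we need almost all of the variance to sit on one label. A hyperbolic paraboloid does this in most directions, and one extra line takes care of the rest. For $q=p^j$ with $j\ge1$, let
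\[
T_q=\{(x,y,xy):x,y\in\F_q\}\cup\{(0,0,w):w\in\F_q\}\subseteq\F_q^3.
\]
We regard $T_q$ as a subset of $\F_p^{3j}$. It has $q^2+q-1$ points.

\begin{lem}\label{product}
For every nonempty $S\subseteq\F_p^n$, we have $\ex(S\times T_q)\ge(q-1)\ex(S)$.
\end{lem}

\begin{proof}
Fix a nonzero $v=(v_1,v_2,v_3)\in\F_q^3$. We claim that there is $c_0\in\F_q$ such that, for every $c\in\F_q$,
\begin{equation}\label{planes}
|\{t\in T_q:v\cdot t=c\}|=q+q[c=c_0]-[c=0],
\end{equation}
where brackets denote indicators. If $v_3\ne0$, let $c_0=-v_1v_2/v_3$. On the paraboloid, the equation becomes $v_3(x+v_2/v_3)(y+v_1/v_3)=c-c_0$, which has $q-1+q[c=c_0]$ solutions. On the line it has one solution. If $v_3=0$, let $c_0=0$. Then there are $q$ solutions on the paraboloid and $q[c=0]$ on the line. In both cases the origin lies in both pieces, and \eqref{planes} follows.

Every $\F_p$-linear functional on $\F_p^n\times\F_q^3$ has the form $(a,t)\mapsto a\cdot u+\tr(v\cdot t)$, where $\tr$ is the trace from $\F_q$ to $\F_p$. Let $m\ge L(S)$ be the load of $u$ on $S$. If $v=0$, the load on $S\times T_q$ exceeds the average by $|T_q|(m-|S|/p)\ge(q-1)\ex(S)$.

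Suppose that $v\ne0$. The trace takes each value $q/p$ times. So by \eqref{planes}, the number of points of $S\times T_q$ with label $z$ is
\[
\frac{q^2|S|}{p}+q\,S(u,z-\tr c_0)-S(u,z).
\]
Choose $z$ with $S(u,z-\tr c_0)=m$. Then this number is at least $q^2|S|/p+(q-1)m$. Subtracting the average $(q^2+q-1)|S|/p$ leaves $(q-1)(m-|S|/p)\ge(q-1)\ex(S)$.
\end{proof}

The sizes of the sets $T_q$ are close to even powers of $p$. To fill the gaps, we use the phenomenon behind the error that Geneson found: vectors that are multiples of each other all receive the label $0$ together. We take a union of many cones, arranged so that every input overloads the label of at least one vertex.

\begin{lem}\label{cones}
If $h$ is an integer with $1\le h\le p/3072$, then there is $S\subseteq\F_p^4$ with $|S|\le100p^2h^2$ and $\ex(S)\ge ph/5$.
\end{lem}

\begin{proof}
Let $r=\lceil p/16\rceil$ and $g=\lceil r/h\rceil$. For $b_0\in\{0,g,\dots,(16h-1)g\}$ and $c_0\in\{0,r,\dots,15r\}$, form the set
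\[
\{(1,\,y,\,b_0y+c_0+j):0\le y<h,\ 0\le j<2r\}\subseteq\F_p^3.
\]
List these sets, together with their images under the two nontrivial cyclic shifts of the coordinates, as $A_1,\dots,A_K$. Here $K=768h\le p/4$. Each $A_i$ consists of $2rh$ nonzero vectors, no two of which are multiples of each other.

We claim that every $v\in\F_p^3$ is orthogonal to at least $h$ vectors of some $A_i$. This is clear for $v=0$. Otherwise, after shifting and scaling, we may assume that $v=(-c,-b,1)$ with $0\le b,c<p$. Since $16hg\ge16r\ge p$, we can write $b=b_0+b'$ and $c=c_0+c'$, with $b_0,c_0$ as above, $0\le b'<g$ and $0\le c'<r$. For $0\le y<h$, we have $b'y\le(g-1)h<r$, so $0\le b'y+c'<2r$. Thus the $h$ vectors $(1,y,by+c)$ lie in the set indexed by $b_0$ and $c_0$, and they are orthogonal to $v$.

Now let $S$ be the union of the cones
\[
C_i=\{(ta,0)+(i^2,i^3,i^4,i):t\in\F_p\setminus\{0\},\ a\in A_i\},\qquad 1\le i\le K.
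\]
They are disjoint because their last coordinates differ. Hence
\[
|S|=2rhK(p-1)\le(96p+1536)ph^2\le100p^2h^2.
\]

The input $0$ has the largest possible load, so it suffices to consider $u=(v,u_4)\ne0$. Let $n_i$ be the number of vectors in $A_i$ orthogonal to $v$, and let $\phi(i)=u\cdot(i^2,i^3,i^4,i)$. The cone $C_i$ has $(p-1)n_i$ points with label $\phi(i)$, and $2rh-n_i$ points with each other label. Choose $i$ with $n_i$ largest, so that $n_i\ge h$. Since $\phi$ is a nonconstant polynomial of degree at most $4$, at least $K-4$ indices $i'$ have $\phi(i')\ne\phi(i)$. Therefore
\begin{align*}
S(u,\phi(i))-\frac{|S|}{p}&\ge(p-1)n_i+(K-4)(2rh-n_i)-2rhK\\
&=(p+3-K)n_i-8rh\ \ge\ h\Big(\frac p4-5\Big)\ \ge\ \frac{ph}{5}.\qedhere
\end{align*}
\end{proof}

For smaller sets, and again in the next section, we use Thue's lemma.

\begin{lem}\label{thue}
If $1\le m\le p$ and $s\in\F_p$, then there are integers $a$ and $b$ with $1\le a\le\sqrt{p/m}$, $|b|\le\sqrt{pm}$ and $as\equiv b\pmod p$.
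\end{lem}

\begin{proof}
Let $A=\lfloor\sqrt{p/m}\rfloor$. On a circle of circumference $p$, two of the points $0,s,\dots,As$ are at distance at most $p/(A+1)<\sqrt{pm}$. Take their difference.
\end{proof}

The next example is a form of the construction of Wolff \cite{wolff} and Zhang \cite{zhang}.

\begin{lem}\label{planar}
If $m$ is an integer with $1\le m\le p/64$, then there is $S\subseteq\F_p^2$ with $|S|\le4m\sqrt{pm}$ and $\ex(S)\ge m/2-1$.
\end{lem}

\begin{proof}
Let $S$ consist of the points $(x/y,1/y)\in\F_p^2$, where $x$ and $y$ are integers with $1\le x\le m$ and $0<|y|\le2\sqrt{pm}$. The input $(0,1)$ has load at least $m$. For the input $(1,s)$, take $a$ and $b$ from Lemma \ref{thue}. For all but at most one $x$, the value $y=ax+b$ is allowed. The resulting points are distinct, and each has label $(x+s)/y=1/a$. Thus $L(S)\ge m-1$, while $|S|/p\le4m\sqrt{m/p}\le m/2$.
\end{proof}

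The matching upper bound needs the following recent result. A similar estimate was obtained independently by Miao and Xie \cite{mx}. None of our constructions depends on it.

\begin{lem}\label{incidence}\cite[Theorem 1]{lewko}
For prime $p$, any $m$ points and $\ell$ distinct lines in $\F_p^2$ have at most $3(m\ell)^{2/3}+m+\ell+m\ell/p$ incidences.
\end{lem}

\begin{lem}\label{small}
If $S\subseteq\F_p^n$ has size $N$ with $1\le N\le p^2$, then $L(S)\le1+23N^{2/3}p^{-1/3}$.
\end{lem}

\begin{proof}
A uniformly random linear map $\pi:\F_p^n\to\F_p^2$ identifies two distinct vectors with probability $1/p^2$. So we can fix $\pi$ for which the weights $\mu(w)=|S\cap\pi^{-1}(w)|$ satisfy $\sum_w\mu(w)(\mu(w)-1)\le N^2/p^2$. This implies that $\mu(w)\le1+N/p$ for all $w$, and that $\sum_w\mu(w)^2\le2N$. For $j\ge1$, let $P_j=\{w:\mu(w)\ge j\}$. Then $|P_j|\le2N/j^2$ and $\sum_j|P_j|=N$, and $P_j$ is empty for $j>1+N/p$.

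A linear functional on $\F_p^2$ composed with $\pi$ is a linear functional on $\F_p^n$. So in each of the $p+1$ directions of the plane, we can choose a line of weight at least $L(S)$. Apply Lemma \ref{incidence} to these lines and each nonempty $P_j$, add the results, and divide by $p+1$. We obtain
\[
L(S)\le3(2N)^{2/3}p^{-1/3}\sum_{j\ge1}j^{-4/3}+1+\frac{3N}{p}.
\]
The sum is at most $4$, and $N/p\le N^{2/3}p^{-1/3}$, so the lemma follows.
\end{proof}

For real $N\ge1$, let $E(p,N)$ be the largest value of $\ex(S)$ over all $n$ and all $S\subseteq\F_p^n$ with $1\le|S|\le N$.

\begin{thm}\label{main1}
Let $p$ be any prime.
\begin{enumerate}
\item[(a)] Every nonempty $S\subseteq\F_p^n$ has $\ex(S)\le(1-1/p)\sqrt{|S|}$. As $n$ varies, there are arbitrarily large sets $S$ with $\ex(S)\ge(1-1/p)(\sqrt{|S|}-3/2)$.
\item[(b)] With absolute implied constants,
\[
E(p,N)=\begin{cases}
\Theta(1+N^{2/3}p^{-1/3})&\text{if }1\le N\le p^2,\\
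\Theta(\sqrt N)&\text{if }N\ge p^2.
\end{cases}
\]
\end{enumerate}
\end{thm}

\begin{proof}
The upper bounds follow from Lemmas \ref{variance} and \ref{small}. A single point has excess $1-1/p$. By Lemma \ref{product}, its product with $T_q$ has excess at least $(1-1/p)(q-1)$. Since $\sqrt{|T_q|}<q+1/2$, this proves (a).

Suppose that $N\le p^2$, and let $m=\lfloor N^{2/3}p^{-1/3}/64\rfloor$. If $m\ge4$, then Lemma \ref{planar} gives a set of size at most $N$ and excess at least $m/4$. If $m<4$, a single point suffices. This proves the first case of (b).

Next we show that $E(p,N)\ge c\sqrt N$ for $p^2/2\le N\le p^4$, where $c>0$ is absolute. For $N\le100p^2$, this follows from the first case, since $E(p,N)$ is nondecreasing in $N$. For $p<3072$, a single point suffices. Otherwise, apply Lemma \ref{cones} with
\[
h=\left\lfloor\min\Big(\frac{\sqrt N}{10p},\frac{p}{3072}\Big)\right\rfloor\ge\frac{\sqrt N}{6144p}.
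\]
It gives a set of size at most $N$ and excess at least $\sqrt N/30720$.

Finally, suppose that $N>p^4$. Choose $q=p^j$ with $j\ge1$ and $p^2\le N/q^2<p^4$. Since $|T_q|\le2q^2$, Lemma \ref{product} gives
\[
E(p,N)\ge(q-1)\,E\Big(p,\frac{N}{2q^2}\Big)\ge\frac{c}{2\sqrt2}\sqrt N.\qedhere
\]
\end{proof}

Lemma \ref{old} is stated only for vectors with nonzero coordinates. Even with that restriction, the best constant independent of $p$ is $1$. To see this, let $p\ge11$ and delete from $T_p$ its points on the three planes $w=1$, $w+x=1$ and $w+y=1$. Each of these planes meets $T_p$ in $p$ points, which form a nondegenerate hyperbola and one further point. Any other plane therefore loses at most $9$ points. By \eqref{planes}, every direction has a plane with at least $2p-1$ points of $T_p$, and at least $2p-10$ of them remain. The affine bijection $(x,y,w)\mapsto(w-1,w+x-1,w+y-1)$ takes the remaining points to a set $S\subseteq\{1,\dots,p-1\}^3$ with $|S|<p^2$ and $\ex(S)\ge p-10$.

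\section{New bounds for the adversary}\label{sec:adversary}

A set with large excess makes the adversary lose many vectors in one round. To keep this happening, we build a set in layers. Each layer makes all directions but one unattractive to the adversary, while the learner removes the next layer in the remaining direction. A \emph{row} is a line in $\F_p^2$ on which the second coordinate is constant.

\begin{lem}\label{layers}
Let $p$ be sufficiently large, and let $M=2^J\le p/(\ln p)^{13}$ for an integer $J\ge0$. There is a set $S=S_0\cup\dots\cup S_J\subseteq\{1,\dots,p-1\}^2$ with the following properties.
\begin{enumerate}
\item[(i)] Every row that meets $S$ meets exactly one $S_i$, and contains exactly $2^i$ of its points.
\item[(ii)] Every input with nonzero first coordinate has load at least $3\cdot2^i$ on $S_i$, for each $i$.
\item[(iii)] At most $\sqrt{pM}(\ln p)^5$ rows meet $S$, and at least $\sqrt{pM}$ rows meet $S_J$.
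\end{enumerate}
\end{lem}

\begin{proof}
Let $r=\lceil\log_2p\rceil+3$ and $\ell=(\ln p)^3$. Since $r(J+1)=O((\ln p)^2)$, the prime number theorem lets us choose disjoint sets $W_0,\dots,W_J$, each consisting of $r$ primes that are at most $\ell$. For $w\in W_i$, put $m=2^i$ and define the \emph{block} of $w$ as the set of points
\[
(x/y,\ w/y)\in\F_p^2.
\]
Here $x$ ranges over the first $m$ positive integers not divisible by $w$, and $y$ ranges over the integers not divisible by $w$ with $|y|\le2\ell\sqrt{pm}$. We have $x\le2m<p$ and $0<|y|<p$, so both coordinates are defined and nonzero. Let $S_i$ be the union of the blocks of the primes in $W_i$.

Suppose that two allowed pairs $(w,y)$ and $(w',y')$, possibly from different layers, give the same row. Then $p$ divides $wy'-w'y$. Since $|wy'-w'y|\le4\ell^2\sqrt{pM}<p$, we have $wy'=w'y$. The prime $w$ does not divide $y$, so $w=w'$ and $y=y'$. Thus each row that meets $S$ comes from a single pair $(w,y)$, and it has one point for each $x$. This proves (i).

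For (ii), it suffices to consider an input $(1,s)$. Apply Lemma \ref{thue} with $m=2^i$ to get $a$ and $b$. The integer $a$ has at most $\log_2p$ prime factors, so at least three primes $w\in W_i$ do not divide it. For such a $w$ and any allowed $x$, let $y=ax+bw$. Then $w$ does not divide $y$, and $|y|\le(2+\ell)\sqrt{pm}$, so $y$ is allowed. The corresponding point has label
\[
\frac{x+sw}{y}=\frac{ax+bw}{ay}=\frac1a.
\]
Each of the three blocks contributes $m$ distinct points with this label, and the blocks are disjoint. This proves (ii).

Each block in $S_i$ meets between $\sqrt{2^ip}$ and $4\ell\sqrt{2^ip}$ rows. Summing over all blocks gives $O(r\ell\sqrt{pM})=O((\ln p)^4\sqrt{pM})$ rows, which proves (iii).
\end{proof}

\begin{lem}\label{peel}
Let $S$ be the set in Lemma \ref{layers}. There is a learner for $F_S$ that makes at most $\sqrt{pM}(\ln p)^5\le p$ mistakes against every greedy adversary. Moreover, $L(S)=M$ if $J\ge1$.
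\end{lem}

\begin{proof}
Suppose that the current set $R$ consists of $S_0,\dots,S_{i-1}$ and at least one row of $S_i$, where $i\ge1$. By (i), every input $(0,t)$ with $t\ne0$ has load $2^i$. By (ii), every other input has load at least $3\cdot2^{i-1}>2^i$, including the input $0$. Thus $L(R)=2^i$, and the adversary must present some $(0,t)$ with $t\ne0$. The learner guesses the label of a remaining row of $S_i$. This removes that row and nothing else.

The learner continues until $R=S_0$. From then on, it guesses the label of any remaining vector. Each row of $S_0$ has one point, so every mistake in the whole game removes at least one row. The bound follows from (iii).
\end{proof}

We obtain larger examples by adding vectors that the learner can remove without touching the layers.

\begin{lem}\label{large}
For sufficiently large $p$ and every integer $N>p^2$, there are $n$ and $S\subseteq\F_p^n$ with $|S|=N$ for which the following holds. Some learner for $F_S$ makes at most $p\ln(N/p^2)+O(p\ln\ln p)$ mistakes against the greedy adversary that always presents the lexicographically first input of minimum load.
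\end{lem}

\begin{proof}
Let $M$ be the largest power of $2$ that is at most $p/(\ln p)^{13}$, and let $S^*$ be the set in Lemma \ref{layers}. Put $n=2+N-|S^*|$, and place $S^*$ in the span of the first two standard basis vectors of $\F_p^n$. Let $S$ consist of $S^*$ and the other $n-2$ standard basis vectors.

Suppose that $R=S^*\cup B$, where $B$ is a nonempty set of these basis vectors. Let $\lambda=\max(M,\lceil|R|/p\rceil)$. Since $L(S^*)=M$, we have $L(R)\ge\lambda$. The coordinates $u_1,u_2$ of an input determine the labels on $S^*$, and the other coordinates assign arbitrary labels to $B$. If $(u_1,u_2)$ has load at most $\lambda$ on $S^*$, as $(0,1)$ does, then we can label the vectors of $B$ one at a time without exceeding load $\lambda$, because $p\lambda\ge|R|$. Hence $L(R)=\lambda$.

It also follows that the lexicographically first minimizer begins with $(0,0)$ if $|S^*|\le\lambda$, and with $(0,1)$ otherwise. It then gives each vector of $B$ in turn the smallest label that has fewer than $\lambda$ vectors so far.

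If the input begins with $(0,1)$, then the label $0$ has no point of $S^*$ and has $\min(|B|,\lambda)$ vectors of $B$. If it begins with $(0,0)$, then $\lambda\ge|S^*|>M$, so $|R|>p(\lambda-1)\ge2\lambda$. In this case the label $1$ has no point of $S^*$ and has $\lambda$ vectors of $B$. Either way, the learner can remove $\min(|B|,\lambda)$ vectors of $B$ and keep $S^*$ intact.

Since $\lambda\ge|B|/p$, we have $|B|\le pM$ after at most $p\ln(N/(pM))+1$ mistakes. Since $\lambda\ge M$, the set $B$ is empty after at most $p$ more. Then only the first two coordinates of an input matter, and Lemma \ref{peel} ends the game within $p$ further mistakes. The result follows from $\ln(p/M)=O(\ln\ln p)$.
\end{proof}

For comparison, we need the number of mistakes under optimal play. The lower bound below is the repeated-input argument of Geneson and Tang \cite{gt}, with shorter runs of repetitions.

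\begin{lem}\label{optimal}
Fix $\alpha>1$ and let $p\to\infty$. Every set $S\subseteq\F_p^n$ of size $p^{\alpha+o(1)}$, in any dimension, has $\optb(F_S)=(\alpha-1+o(1))p\ln p$.
\end{lem}

\begin{proof}
A learner that guesses the most common label among the consistent vectors has at most $p$ of them left after $\lceil p\ln(|S|/p)\rceil$ mistakes. It then makes fewer than $p$ more.

For the lower bound, let $b=\lceil p/\ln p\rceil$. While the set $R$ of consistent vectors has size at least $p(\ln p)^3$, the adversary takes an input from Lemma \ref{variance}, presents it $b$ times, and rejects every guess. By the Cauchy--Schwarz inequality, the number of vectors removed is at most
\[
\frac{b|R|}{p}+\sqrt{b|R|}\le\frac{b|R|}{p}\Big(1+\frac1{\ln p}\Big).
\]
So the answers are consistent, and these $b$ mistakes multiply $|R|$ by at least $e^{-(1+o(1))b/p}$. The adversary therefore forces at least $(1-o(1))p\ln\big(|S|/(p(\ln p)^3)\big)$ mistakes.
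\end{proof}

\begin{thm}\label{main2}
Fix $\alpha\ge1/2$, and let $p\to\infty$ through the primes.
\begin{enumerate}
\item[(a)] Suppose that $\alpha\le2$. On every set of $p^{\alpha+o(1)}$ linear functions over $\F_p$, every greedy adversary forces at least $p^{(\alpha+1)/3-o(1)}$ mistakes. There is a set $S\subseteq\{1,\dots,p-1\}^2$ of size $p^{\alpha+o(1)}$ and a learner for $F_S$ that makes at most $\min(p,\,p^{(\alpha+1)/3+o(1)})$ mistakes against every greedy adversary.
\item[(b)] Suppose that $\alpha>2$. On every set of $p^{\alpha+o(1)}$ linear functions over $\F_p$, every greedy adversary forces at least $(\alpha-2-o(1))p\ln p$ mistakes. There is a set of this size, in a dimension that grows with $p$, and a learner that makes at most $(\alpha-2+o(1))p\ln p$ mistakes against the greedy adversary with lexicographic tie-breaking.
\end{enumerate}
For $\alpha>1$, the optimal adversary forces $(\alpha-1+o(1))p\ln p$ mistakes on all of these sets.
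\end{thm}

\begin{proof}
In (a), Theorem \ref{main1} gives $L(S)\le p^{(2\alpha-1)/3+o(1)}$ for every $S$ of the given size. Each round removes at most $L(R)\le L(S)$ vectors, so a greedy adversary forces at least $(|S|-1)/L(S)\ge p^{(\alpha+1)/3-o(1)}$ mistakes. For the example, apply Lemma \ref{layers} with $M$ the largest power of $2$ that is at most
\[
\min\big(p^{(2\alpha-1)/3},\ p/(\ln p)^{13}\big).
\]
By (i) and (iii), the set has size $M^{3/2}p^{1/2+o(1)}=p^{\alpha+o(1)}$. Lemma \ref{peel} gives the stated mistake bound.

The lower bound in (b) is the calculation from \cite{long,geneson}. By Lemma \ref{variance}, each round removes at most a $(1+1/\ln p)/p$ fraction of $R$ while $|R|\ge p^2(\ln p)^2$. This lasts for at least $(\alpha-2-o(1))p\ln p$ rounds. The example is Lemma \ref{large} with $N=\lceil p^\alpha\rceil$, and the final statement is Lemma \ref{optimal}.
\end{proof}

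For $1<\alpha\le2$, the example in (a) has $\opts(F_S)=2$. Indeed, $\opts(F_L(p,2))=2$, while $\opts(F_S)\le1$ would imply $\optb(F_S)\le p-1$ \cite{long}. At $\alpha=2$, we obtain a set with $\opts(F_S)=2$ and $\optb(F_S)=(1+o(1))p\ln p$ on which no greedy adversary forces more than $p$ mistakes. For $1<\alpha<2$, the greedy adversary falls short of the optimum by a power of $p$.

We do not know whether the example in (b) can be made to work against every tie-breaking rule. It also remains open how well a greedy adversary does on the full set $F_L(p,n)$ for fixed $n\ge2$, where it forces between $(n-2-o(1))p\ln p$ and $(n-1+o(1))p\ln p$ mistakes. By Theorem \ref{main2}, any improvement of the constant $n-2$ that holds for all tie-breaking rules must use more about the set than its size.

\end{document}
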